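# Safe Range-Only Circumnavigation of a Target with Bounded Acceleration: Randomization and a Sixth-Root Noise Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A maneuvering target can move sideways while using its radial acceleration to leave a range sensor's readings unchanged. This paper studies what that costs a team of input-limited unicycles with exact odometry and one range sensor, when the target has bounded speed and acceleration. There are three results. First, if ranges are exact and the target has any positive reaction time, a randomized controller reproduces any full-information controller to any tolerance, for all time, with probability one, and within the same actuator limits. This idealized controller makes infinitely many random draws in finite time. Second, no deterministic controller can do this. Its worst-case localization error is bounded below, and for small target accelerations in a wide enough annulus it violates the standoff from states where the randomized controller is safe. Third, with range errors bounded by a small $\delta$ and some spare actuation, the best attainable error in holding the formation around the target is of order $\delta^{1/6}$, up to logarithmic factors. The bounds match up to constants when the permitted failure probability is small.

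## I. Introduction

### A. Motivation and Background

Singh, Singh, Tiwari, Briñón-Arranz and Fujisawa [1] ask whether a hard safety guarantee can survive when robots sense an uncooperative target through range alone. They obtain one for a stationary target, assuming that their quadratic program stays feasible. Their reconstruction attributes the whole range rate to the robot's own motion, and they leave moving targets open.

Motion changes the problem. The target has two free acceleration components, while the sensor returns one signal. Different target paths can therefore produce identical readings however the robot moves, and no differentiator can separate them.

To build such a path, however, the target must know the robot's current acceleration. It can compute this for a deterministic controller. It cannot do so when the acceleration has just been drawn at random. We show that this distinction decides whether range sensing can replace full information.

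### B. Related Work

Safe range-only circumnavigation of a stationary target is treated in [1], [2]. For a slowly drifting target, Shames et al. [3] obtain errors that scale with the drift. The laws in [4], [5] regulate the distance to a moving target under conditions on its motion and on the initial state. They neither locate it nor recover every full-information guarantee. Classical range-only observability conditions assume a finite-dimensional motion model [6], and output-feedback barrier methods take an estimation-error bound as given [7], [8].

Correlating measurements with a private random input is an established idea. It underlies simultaneous perturbation [9], Granichin's estimation under arbitrary noise [10], its use for tracking [11], and dynamic watermarking [12]. Of these, [10] and [11] are closest to our estimator. Running a strategy on an auxiliary model follows the guide principle of Krasovskii and Subbotin [13]. Kernel smoothing and two-hypothesis lower bounds are standard in statistics [14]. To our knowledge, the equivalence with full information, its failure for deterministic control, and the optimal noise exponent are new.

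### C. Main Contributions

All results concern one range sensor, exact odometry, and a target with bounded speed and acceleration.

- With exact ranges and a positive reaction time, every full-information guarantee transfers to a randomized range-only controller, almost surely and with arbitrarily small loss (Theorem 1).
- A deterministic controller that respects the standoff cannot locate the target, even from exact ranges. For a small acceleration bound $W$ and an annulus wider than one turning diameter, it also loses a clearance of order at least $\sqrt W$ from some initial states (Theorem 3).
- Given spare actuation and a reaction time of at least one weave period, a controller with finite sampling rate achieves error $\delta^{1/6}$ up to a logarithm over any finite horizon (Theorem 2). No controller that respects the standoff localizes with a better exponent (Theorem 4).

## II. Preliminaries

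### A. Notation

Units are fixed, and $|\cdot|$ is the Euclidean norm. The positive constants $c,C$, and those implicit in $O(\cdot)$, may change between lines. Unless stated otherwise, they depend only on the model parameters of Section III and on the reserve $\eta$ defined there. Bounds on accelerations hold almost everywhere.

### B. Two Probabilistic Inequalities

Let $M_1,\dots,M_n$ be martingale differences in $\mathbb R^2$ with $|M_k|\le B$. The maximal Azuma–Hoeffding inequality [15], applied to each coordinate, gives for $\Lambda>0$

$$\Pr\Big(\max_{m\le n}\Big|\sum_{k\le m}M_k\Big|>2B\sqrt{n\Lambda}\Big)\le4e^{-\Lambda}.\tag{1}$$

For probability densities $f_0,f_1$, Le Cam's inequality [14, Ch. 2] states that

$$\int\min(f_0,f_1)\ge\tfrac12\Big(\int\sqrt{f_0f_1}\Big)^2.\tag{2}$$

## III. System Model and Problem Formulation

### A. Robots and Target

As in [1], there are $N\ge1$ robots with dynamics

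$$\dot p_i=u_i(\cos\varphi_i,\sin\varphi_i),\qquad\dot\varphi_i=\omega_i,\qquad\dot u_i=a_i.$$

A motion is *admissible* if $u_i\in[u_{\min},u_{\max}]$, $a_i\in[a_{\min},a_{\max}]$ and $|\omega_i|\le\omega_{\max}$. Here $0<u_{\min}<u_{\max}$, $a_{\min}<0<a_{\max}$ and $\omega_{\max}>0$. The motion has *reserve* $\eta$ if speeds and inputs stay at least $\eta$ inside these limits. A path determines its inputs through

$$u_i=|\dot p_i|,\qquad a_i=\dot p_i\cdot\ddot p_i/u_i,\qquad\omega_i=\det(\dot p_i,\ddot p_i)/u_i^2.\tag{3}$$

The target follows a path $P$ in the class $\mathcal P(\nu,W)$ of paths with Lipschitz velocity, $|\dot P|\le\nu$ and $|\ddot P|\le W$, where $\nu,W>0$. The *joint state* consists of the robot states and $(P,\dot P)$.

### B. Safety and Formation Geometry

Write $z_i=p_i-P$, $r_i=|z_i|$ and $\|z\|=\max_i|z_i|$, and let $0<r_{\min}<r_{\max}$. The constraints of [1], centred on the moving target, are $b(z)\ge0$, where

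$$b(z)=\min\Big\{\min_i(r_i-r_{\min}),\ \min_i(r_{\max}-r_i),\ \min_{i\ne j}\tfrac12(|z_i-z_j|-d_{\rm safe})\Big\}.$$

This *clearance* is 1-Lipschitz for $\|\cdot\|$. The balanced formation on radii $d_i$ is

$$z_i^\star(t)=d_i\big(\cos(\omega_0t+2\pi i/N),\ \sin(\omega_0t+2\pi i/N)\big).$$

### C. Sensing and Communication

The robots know their states in a fixed frame, share a clock, and relay data without delay. Only robot 1 senses the target. It reads

$$y(t)=r_1(t)+n(t),\qquad|n(t)|\le\delta<1.$$

Three non-collinear robots that pooled their ranges could trilaterate. Ranges are not exchanged in [1], and our subject is what a single sensor can do.

A *range-only controller* is a Borel causal map from readings and private random draws to admissible inputs. We require the closed loop to have a unique solution on every interval $[0,t]$, for all draws, target paths and noise signals. The controller is *deterministic* if it makes no draws.

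**Assumption 1 (Reaction Time $\ell>0$).** The robot motions and the noise are adapted to a filtration $(\mathcal F_t)$. A draw made at time $t$ is independent of $\mathcal F_t$ and is $\mathcal F_{t'}$-measurable for $t'>t$. The path $P$ on $[0,t+\ell]$ is $\mathcal F_t$-measurable.

Thus the target may know the controller and respond to everything that happens, after a delay $\ell$. The noise may respond immediately. All our lower bounds use target paths fixed in advance.

### D. Problem Statement

A *full-information controller* $\Gamma$ is defined on a set $\mathcal C$ of initial joint states. To each such state, and each target path starting from it, $\Gamma$ assigns an admissible team motion in a Borel and causal way. The resulting relative motion $z(\cdot)$ is a *play* of $\Gamma$. For example, $\Gamma$ may be a feasible barrier filter or a winning strategy of a differential game.

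**Problem 1.** How closely can a range-only controller follow the plays of $\Gamma$, and how much clearance and formation accuracy must it give up?

## IV. Control Design

Robot 1 follows a *carrier* path $q$ plus a small random weave. Each weave gives a crude position fix that is unbiased apart from sensor error. A linear filter then smooths the fixes.

Put $a_0=\frac12\min(a_{\max},|a_{\min}|)$ and fix $0<\eta\le\min(a_0,\omega_{\max})$.

### A. Random Weave and Position Fix

Divide time into *chips* $[t_k,t_k+\tau]$ with midpoints $\bar t_k$, where $\tau\le1$. At time $t_k$, draw $\xi_k$ uniformly from $\{(\pm1,0),(0,\pm1)\}$. On that chip robot 1 follows

$$p_1=q+d,\qquad d(t)=\mu\tau^2\beta\Big(\frac{t-t_k}{\tau}\Big)\xi_k,\qquad\beta(s)=s^2(1-s)^2.\tag{4}$$

Both $d$ and $\dot d$ vanish at the ends of each chip, and $|\dot d|\le\mu\tau$, $|\ddot d|\le2\mu$. The map (3) is locally Lipschitz. We can therefore fix $\mu>0$ such that (4) is admissible whenever the carrier's inputs are $\eta$ inside their limits and its speed is $\mu\tau$ inside its limits. The amplitude $\mu$ may be arbitrarily small compared with $W$.

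Three readings give the fix

$$\tilde P_k=q(\bar t_k)-\frac{8}{\mu\tau^2}\Big[2y(\bar t_k)^2-y(t_k)^2-y(t_k+\tau)^2\Big]\xi_k.\tag{5}$$

Call the carrier *predictable* if its restriction to each chip is $\mathcal F_{t_k}$-measurable. Given $R>0$, call a chip *near* if $|q-P|\le R$ throughout it. Constants in this section may depend on $R$.

**Lemma 1 (Unbiased Fix).** Let Assumption 1 hold with $\ell\ge\tau$, and let the carrier be admissible and predictable. There are martingale differences $M_k$ with $|M_k|\le C$ such that, on every near chip,

$$\tilde P_k=P(\bar t_k)+M_k+O(\delta/\tau^2).$$

*Proof.* Put $\zeta=q-P$ and $\bar\zeta=\zeta(\bar t_k)$. We have $d(\bar t_k)=\mu\tau^2\xi_k/16$. On a near chip, the bracket in (5) therefore equals

$$\tfrac14\mu\tau^2\,\bar\zeta\cdot\xi_k+G_k+O(\delta),$$

where

$$G_k=2|\bar\zeta|^2-|\zeta(t_k)|^2-|\zeta(t_k+\tau)|^2+2(\mu\tau^2/16)^2.$$

The second derivative of $|\zeta|^2$ is bounded on the chip, so $|G_k|\le C\tau^2$. Set

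$$M_k=\bar\zeta-2(\bar\zeta\cdot\xi_k)\xi_k-\frac{8G_k}{\mu\tau^2}\xi_k$$

on near chips, and $M_k=0$ otherwise. This gives the stated identity and bound.

Because $\tau\le\ell$, the quantities $\bar\zeta$ and $G_k$, and the event that the chip is near, are $\mathcal F_{t_k}$-measurable. Since $\mathbb E\xi_k=0$ and $\mathbb E\xi_k\xi_k^\top=I/2$, we obtain $\mathbb E[M_k\mid\mathcal F_{t_k}]=0$. ∎

The target's acceleration enters the error only through $G_k$, and $G_k$ is multiplied by a sign that the target cannot yet know.

### B. Smoothing

Fix a smooth kernel $K$, supported in $[s_0,1-s_0]$ for some $s_0>0$, such that

$$\int K=1,\qquad\int sK(s)\,ds=0,\qquad\int|K|\le1+\frac{\eta}{2W}.$$

One may take $K=(1+\lambda)K_1-\lambda K_2$ with $\lambda=\eta/(4W)$. Here $K_1,K_2$ are smooth probability densities, compactly supported in $(0,1)$, with means $\lambda/(2+2\lambda)$ and $1/2$.

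Let $\tilde P(t)=\tilde P_k$ on chip $k$. For a window length $H\ge\tau/s_0$, define

$$\hat P(t)=\int K(s)\tilde P(t-Hs)\,ds.\tag{6}$$

On each chip, $\hat P$ depends only on earlier chips.

**Lemma 2 (Smoothing Error).** Under the hypotheses of Lemma 1, let $[t',t'+2H]$ be covered by chips. For $\Lambda>0$ put

$$\epsilon=\sqrt{\Lambda\tau/H}+\delta/\tau^2+\tau.$$

With probability at least $1-4e^{-\Lambda}$, the following bounds hold at every $t\in[t'+H,t'+2H]$ for which the chips used in (6) are near:

$$|\hat P-P|\le C(H^2+\epsilon),\qquad|\dot{\hat P}-\dot P|\le C\Big(H+\frac\epsilon H\Big),\qquad|\ddot{\hat P}|\le W+\frac\eta2+\frac{C\epsilon}{H^2}.\tag{7}$$

*Proof.* Let $\bar P$ be given by (6) with $P$ in place of $\tilde P$. The conditions on $K$ give $|\bar P-P|\le CH^2$, $|\dot{\bar P}-\dot P|\le CH$ and $|\ddot{\bar P}|\le W+\eta/2$. For $j=0,1,2$,

$$(\hat P-\bar P)^{(j)}(t)=H^{-j}\int K^{(j)}(s)(\tilde P-P)(t-Hs)\,ds.$$

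On near chips, $\tilde P-P=M+O(\delta/\tau^2+\tau)$, where $M$ is the step function with values $M_k$.

Put $S(t)=\int_{t'}^tM$. The interval meets $O(H/\tau)$ chips. By (1), with the stated probability, $|S|\le C(\sqrt{\Lambda\tau H})$ throughout it. Integration by parts then gives

$$\Big|\int K^{(j)}(s)M(t-Hs)\,ds\Big|=\frac1H\Big|\int K^{(j+1)}(s)S(t-Hs)\,ds\Big|\le C\sqrt{\Lambda\tau/H}.$$

Combining these bounds proves (7). ∎

### C. Exact Reconstruction in a Short Pause

**Proposition 1 (Exact Reconstruction).** Let $\delta=0$, and let Assumption 1 hold for some possibly unknown $\ell>0$. For every sufficiently small $\sigma>0$ there is an admissible random maneuver of duration $\sigma$ with two properties. It restores every robot's heading and speed. Almost surely, its readings determine the target's position and velocity at the start of the maneuver.

*Proof.* Measure time from the start. All robots except robot 1 go straight at constant speed. The carrier of robot 1 goes straight, changes its speed toward the middle of the envelope at rate $a_0$ for time $\sigma/2$, and then reverses that change. If $a_0\sigma\le(u_{\max}-u_{\min})/2$, its speed is at least $a_0t$ inside the limits for $t\le\sigma/2$.

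Put $H_j=2^{-j}\sigma$ and $\tau_j=2^{-3j}H_j$. For all $j\ge j_0$, apply (4) on $[2H_j,4H_j]$ with chip length $\tau_j$. These intervals have disjoint interiors. For large $j_0$ they lie in $[0,\sigma/2]$ and satisfy $\mu\tau_j\le2a_0H_j$, so the motion is admissible. Its final velocity equals its initial velocity.

For large $j$ we have $\tau_j\le\min(\ell,s_0H_j)$. Apply Lemma 2 with $\Lambda=j$ and an integer $R$. Then $\epsilon_j=\sqrt j\,2^{-3j/2}+\tau_j$, so $\epsilon_j/H_j\to0$. The failure probabilities $4e^{-j}$ are summable. By the Borel–Cantelli lemma, the estimates of position and velocity at times $4H_j$ converge to $(P(0),\dot P(0))$, almost surely on the event that all chips are near. Every outcome belongs to that event for some integer $R$. ∎

We call this maneuver a *pause*. It is an idealization, since it uses infinitely many chips. Theorem 2 below uses a single finite chip length.

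## V. Safety Analysis and Fundamental Limits

We first transfer full-information guarantees to range-only sensing. We then construct the target paths that limit every such transfer, and finally assemble the main result.

### A. Exact Ranges

**Theorem 1 (Transfer with Probability One).** Let $\delta=0$, and let $\Gamma$ be any full-information controller for $\mathcal P(\nu,W)$ on $\mathcal C$. For every $\varepsilon>0$ there is a range-only controller with the following property. From every initial state in $\mathcal C$, and against every target satisfying Assumption 1 for some $\ell>0$, almost surely there is a play $z^\Gamma$ from the same initial state such that

$$\sup_{t\ge0}\|z(t)-z^\Gamma(t)\|\le\varepsilon.$$

The controller is not told the target's initial state, and $\Gamma$ needs no reserve.

*Proof.* Fix a small $\Delta>0$. For each $k\ge0$, perform a pause of duration $2^{-k-1}\Delta$ starting at time $k\Delta$. By Proposition 1, almost surely every pause succeeds. After pause $k$, the team therefore knows $(P,\dot P)$ at times $0,\Delta,\dots,k\Delta$.

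Join consecutive samples by the path that matches both positions and velocities, obeys the bounds $\nu,W$, and minimizes the integral of squared acceleration. The true path is feasible, and convexity gives a unique minimizer. This defines $P^*\in\mathcal P(\nu,W)$, known on $[0,k\Delta]$ after pause $k$. It has the true initial state, and $|P^*-P|\le2\nu\Delta$. If this construction fails, the robots go straight.

Let $(q_i)$ be the response of $\Gamma$ to $P^*$. Let $\vartheta(t)$ be the time spent outside pauses during $[\Delta,t]$, with $\vartheta=0$ for $t\le\Delta$. Then

$$0\le t-\vartheta(t)\le2\Delta.$$

Outside pauses, the robots go straight at constant speed until time $\Delta$. Afterwards they apply the inputs of $q_i$ at time $\vartheta(t)$. This is causal, because $\vartheta(t)\le k\Delta$ between pauses $k$ and $k+1$.

Pauses restore headings and speeds, so $\dot p_i(t)=\dot q_i(\vartheta(t))$ whenever the clock $\vartheta$ runs. Hence $|p_i(t)-q_i(\vartheta(t))|\le2u_{\max}\Delta$, and so $|p_i(t)-q_i(t)|\le4u_{\max}\Delta$. The play $z_i^\Gamma=q_i-P^*$ is thus within $(4u_{\max}+2\nu)\Delta$ of $z_i$ at all times. Choose $\Delta$ to make this at most $\varepsilon$. ∎

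### B. Noisy Ranges

For $\delta>0$, a horizon $1\le T<\infty$ and a failure probability $0<\alpha\le10^{-2}$, put

$$\Lambda=\log\frac{T}{\alpha\delta},\qquad E=\delta^{1/6}\Lambda^{1/3},\qquad\tau=\sqrt{\delta/E}.\tag{8}$$

**Theorem 2 (Transfer under Noise).** Let $\Gamma$ be a full-information controller for $\mathcal P(\nu+\eta,W+\eta)$ on $\mathcal C$. Suppose that its motions have reserve $\eta$ and keep $r_1\le r_{\max}$. If $E\le c$ and Assumption 1 holds with $\ell\ge\tau$, then a range-only controller with chip length $\tau$ achieves the following with probability at least $1-\alpha$.

(a) If the initial state lies in $\mathcal C$ and is known, then $\|z-z^\Gamma\|\le CE$ on $[0,T]$ for a play from that state.

(b) Suppose that the target's initial state is unknown, and that the ball of radius $C\sqrt E$ about the initial joint state lies in $\mathcal C$. Then the state stays in that ball until a time $H\le C\sqrt E$. On $[H,T]$, we have $\|z-z^\Gamma\|\le CE$ for a play started in that ball at time $H$.

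*Proof.* Take $R=2r_{\max}$ and $H=L\sqrt E$, with a constant $L\ge1$. By (8),

$$\tau=E^{5/2}/\Lambda,\qquad\delta/\tau^2=E,\qquad\Lambda\tau/H=E^2/L.$$

Thus $\epsilon\le3E$ in Lemma 2, and $\tau\le s_0H$ for small $E$. Choose $L$ so that $C\epsilon/H^2\le\eta/2$ in (7). For small $E$, (7) then gives

$$|\hat P-P|\le CE,\qquad|\dot{\hat P}-\dot P|\le C\sqrt E\le\eta,\qquad|\ddot{\hat P}|\le W+\eta.\tag{9}$$

For (b), the carriers $q_i$ go straight at constant speed until time $H$. They then follow the response of $\Gamma$ to $\hat P$. Robot 1 adds the weave from time zero, and the other robots follow their carriers. If the estimated initial state or path leaves the domain of $\Gamma$, the carriers go straight from then on. They always have reserve $\eta$. They are predictable because (6) uses only earlier chips.

Apply Lemma 2 on the intervals $[mH,(m+2)H]$ for integers $0\le m\le T/H$. The total failure probability is at most $4(T/H+1)\alpha\delta/T$. This is at most $\alpha$ for small $E$, since $\delta\le E^6$. Work outside the failure event.

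We show by induction that every chip up to time $T$ is near. This holds for the chips meeting $[0,H]$ by the speed bounds. Suppose that it holds before chip $k$. Then (9) holds from time $H$ to the end of chip $k$. The estimated joint state at time $H$ lies in the stated ball, and $\hat P$ obeys the bounds $\nu+\eta$ and $W+\eta$. Hence $\Gamma$ keeps $|q_1-\hat P|\le r_{\max}$, and $|q_1-P|\le r_{\max}+CE\le R$ on chip $k$.

Therefore (9) holds on $[H,T]$. The play $z_i^\Gamma=q_i-\hat P$ differs from $z_i$ by at most $|\hat P-P|+|d|\le CE$. Bounded speeds and inputs give the claim about $[0,H]$.

For (a), extend both $P$ and $\tilde P$ to $t<0$ by $P(0)+t\dot P(0)$. The proof of Lemma 2 applies with zero fix error at negative times. The moment conditions on $K$ give $\hat P(0)=P(0)$ and $\dot{\hat P}(0)=\dot P(0)$. Start $\Gamma$ at time zero and repeat the argument. ∎

### C. Masking and Deterministic Controllers

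Let $P^0\in\mathcal P(\nu,W)$ and let $p_1$ be admissible. Choose an orthonormal frame $(e_1,e_2)$ in which $P^0-p_1=(\zeta_1,\zeta_2)$ has $\zeta_2(0)=0$, and suppose that $\zeta_1(0)\ge r_{\min}/2$. For a sideways displacement $g(t)$ with $g(0)=0$, define

$$m=2\zeta_2g+g^2,\qquad s=\sqrt{\zeta_1^2-m}-\zeta_1,\qquad P^g=P^0+se_1+ge_2.\tag{10}$$

**Lemma 3 (Masking).** In each case below, (10) is defined for $0\le t\le c$. There $P^g$ and $P^0$ have the same range from $p_1$, and $s(0)=\dot s(0)=0$.

(i) If $g=wt^2/2$ with $0<w\le W$, then $|\ddot s-jt|\le C_1t^2$, where $j=-3w\dot\zeta_2(0)/\zeta_1(0)$.

(ii) If $g=vt$ with $|v|\le1$, $P^0$ is stationary and $\dot\zeta_2(0)=0$, then $\ddot s=O(|v|t+v^2)$. The constants in this case do not depend on $W$.

*Proof.* The ranges agree because $(\zeta_1+s)^2+(\zeta_2+g)^2=\zeta_1^2+\zeta_2^2$. Write

$$s=-m\chi,\qquad\chi=\Big(\zeta_1+\sqrt{\zeta_1^2-m}\Big)^{-1}.$$

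For small $t$, the function $\chi$ has bounded first and second derivatives, and $\chi=1/(2\zeta_1(0))+O(t)$. Also $m(0)=\dot m(0)=0$.

In case (i), $m=O(t^3)$, $\dot m=O(t^2)$ and $\ddot m=6w\dot\zeta_2(0)t+O(t^2)$. In case (ii), each of $m,\dot m,\ddot m$ is $O(|v|t+v^2)$. Substitute into $\ddot s=-\ddot m\chi-2\dot m\dot\chi-m\ddot\chi$. ∎

**Theorem 3 (Limits of Deterministic Control).** Let $\delta=0$.

(a) Let $T\ge1$, and let the target start at rest at a known position. For every deterministic controller and deterministic estimate of $P(T)$, some path in $\mathcal P(\nu,W)$ causes either $r_1<r_{\min}$ by time $T$ or an estimation error of at least $c$.

(b) Let $N=1$, $\rho=u_{\min}/\omega_{\max}$, $r_{\max}>r_{\min}+2\rho$ and $\pi/(2\omega_{\max})\le T<\infty$. There is $c_1>0$, independent of $W$, such that for all sufficiently small $W$ there are two initial states with these properties. A full-information controller keeps $b\ge c_1\sqrt W$ on $[0,T]$ from both. Every deterministic range-only controller is driven to $r_1\le r_{\min}-c_1\sqrt W$ by time $T$ from one of them.

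*Proof.* (a) Let $H\le1$ be a small constant, and run the controller against the stationary target. If $r_1(T-H)<r_{\min}$, we are done. Otherwise apply Lemma 3(i) from time $T-H$ with $w=W/8$. For small $H$, the path $P^g$ has acceleration at most $W/8+CH\le W$ and speed at most $WH\le\nu$. By uniqueness, both targets produce the same robot motion and readings. Their positions at time $T$ differ by at least $WH^2/16$.

(b) Constants in this part are independent of $W$. Start the robot at the origin with heading $e_1$ and speed $u_{\min}$. For $r_0\in[r_{\min}/2,r_{\min}]$, put

$$D=r_0+\rho,\qquad X=\sqrt{D^2-\rho^2},\qquad P^0=(X,0).$$

The circles of radius $\rho$ centred at $(0,\pm\rho)$ touch the circle of radius $r_0$ about $P^0$ at $(x_*,\pm y_*)$, where

$$x_*=\rho X/D<\rho,\qquad y_*=\rho-\sqrt{\rho^2-x_*^2}.$$

In the two initial states, the target is at $P^0$ with velocity $\pm ve_2$. Here $v=\kappa x_1$ and $x_1=\lambda\sqrt W$, for small constants $\kappa,\lambda$. All estimates below are uniform in $r_0$.

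*Deterministic control.* Every admissible path has curvature at most $1/\rho$. Until its abscissa $x$ reaches $x_*$, it is therefore a graph with $|d(\sin\varphi)/dx|\le1/\rho$. It reaches $x_*$ by time $\pi/(2\omega_{\max})$, and reaches $x_1$ at a time $t_1=O(x_1)$.

Run the controller against the stationary target $P^0$ until $t_1$. Apply Lemma 3(ii) with $g=\pm vt$, and continue both paths at constant velocity. Their accelerations are $O(\lambda^2W)$, so both lie in $\mathcal P(\nu,W)$ for small $\lambda$ and $W$. Both produce the same robot motion until $t_1$.

Suppose that $\sin\varphi(t_1)\ge0$ and choose the target drifting along $+e_2$. The other case is symmetric. For $x\ge x_1$ we have $\sin\varphi\ge-(x-x_1)/\rho$. The slope $\tan\varphi$ has derivative at least one as a function of $\sin\varphi$. Comparison with the two extreme turns shows that the robot's ordinate at $x_*$ lies in

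$$\big[-y_*+x_1(x_*-x_1)/\rho,\ \ y_*\big].$$

For small $\kappa$ and $W$, the target's ordinate at that time lies in $[0,x_1(x_*-x_1)/\rho]$. The two ordinates thus differ by at most $y_*$. The target's abscissa is $X+O(W)$, so

$$r_1\le\sqrt{(X-x_*)^2+y_*^2}+O(W)=r_0+O(W).\tag{11}$$

*Full information.* Against initial velocity $+ve_2$, circle about $(0,-\rho)$ at speed $u_{\min}$. Use the mirror motion in the other case. Projecting $P(t)-(0,-\rho)$ onto $(X,\rho)/D$ gives, for every target path,

$$r_1(t)\ge r_0+\rho vt/D-Wt^2/2.$$

For $t\le(X-r_0)/(2u_{\min})$ we also have $r_1\ge(X+r_0)/2-O(\sqrt W)$. Together these give $r_1\ge r_0+3c_1\sqrt W$ on $[0,T]$ for some $c_1>0$ and all small $W$. Moreover $r_1\le r_{\min}+2\rho+O(\sqrt W)$, which leaves a fixed distance to the geofence.

Taking $r_0=r_{\min}-2c_1\sqrt W$ here and in (11) proves both claims. ∎

**Remark 1 (Role of the Reaction Time).** A target with no delay could compute (10) from the robot's current position. Choosing between $P^0$ and $P^g$ by a fair coin, it would produce the failure in (a) with probability at least $1/2$ against any randomized controller as well.

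### D. The Sixth-Root Lower Bound

Against a randomized controller, the target cannot follow (10). With noisy readings it does not need to. The noise can hide the fast part of the correction $s$, while the target's own random acceleration hides the slow part.

**Theorem 4 (Limit of Randomized Control).** Let $\delta>0$, $T\ge1$ and $0<\alpha\le10^{-2}$. Let the target start at rest at a known position. For every range-only controller and every estimate of $P(T)$, there are a path fixed in advance and a causal noise with the following property. With probability greater than $\alpha$, either $r_1<r_{\min}$ by time $T$, or the estimation error is at least

$$c\min\big\{1,\ \delta^{1/6}\log^{1/3}(1/\alpha)\big\}.$$

*Proof.* For a small constant $\kappa$, put $\Lambda_0=\log(1/\alpha)$ and

$$H^2=\kappa\min\{1,\delta^{1/6}\Lambda_0^{1/3}\},\quad\gamma=C_1H^2,\quad h=\sqrt{\frac{\delta}{6\gamma}},\quad w=\frac W8,\quad J=\frac{3wu_{\max}}{r_{\min}}.$$

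**Step 1 (a random target).** The target rests, and the noise vanishes, until $T-H$. Measure time from that instant. For $\Theta=(\theta,\theta')\in\mathbb R^2\times\mathbb R^2$ and a sequence $v=(v_k)$, define the path $P[\Theta,v]$ by

$$\ddot P=\theta+\theta't+v_k\quad\text{on }[kh,(k+1)h)\cap[0,H],$$

with constant velocity afterwards.

Draw $\theta$ and $\theta'$ uniformly from the discs of radii $2w$ and $2J$. Draw each $v_k$ from the density

$$f(x_1,x_2)=w^{-2}\cos^2\frac{\pi x_1}{2w}\cos^2\frac{\pi x_2}{2w}\quad\text{on }[-w,w]^2.$$

All these choices are independent. For small $\kappa$, the path belongs to $\mathcal P(\nu,W)$ whenever every $|v_k|\le2w$.

**Step 2 (pairing).** Fix all the controller's draws. Its state at the start of the window is then fixed. If $r_1<r_{\min}$ there, the controller has already failed. Otherwise take $e_1,e_2,j$ from Lemma 3(i), noting that $|j|\le J$. Define

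$$\Theta_0=(we_2,je_1),\qquad A=\{\Theta:\ -w<\theta\cdot e_2<0,\ |\theta\cdot e_1|\le w,\ |\theta'|\le J\}.$$

The sets $A$ and $A+\Theta_0$ are disjoint subsets of the support of $\Theta$. Each has probability $1/(8\pi)$.

Fix $\Theta\in A$ and a sequence with $|v_k|\le2w$. Run the controller without noise against $P[\Theta,v]$, and form $s$ from (10) with $g=wt^2/2$. The function $\psi=s-jt^3/6$ satisfies $\psi(0)=\dot\psi(0)=0$ and $|\ddot\psi|\le\gamma$.

**Step 3 (hiding the fast part).** We approximate $\psi$ causally by a function $\tilde\psi$ with zero initial data and constant second derivative $\lambda_k$ on each interval $[kh,(k+1)h)$. Put

$$\Xi_k=\big(\psi-\tilde\psi,\ h(\dot\psi-\dot{\tilde\psi})\big)^\top\Big|_{t=kh},\qquad\lambda_k=h^{-2}\,(1,\tfrac32)\,\Xi_k.$$

Then

$$\Xi_{k+1}=\begin{pmatrix}1/2&1/4\\-1&-1/2\end{pmatrix}\Xi_k+\varrho_k,$$

where the entries of $\varrho_k$ are bounded by $\gamma h^2/2$ and $\gamma h^2$. The matrix squares to zero, so the entries of $\Xi_k$ are bounded by $\gamma h^2$ and $2\gamma h^2$. Consequently

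$$|\lambda_k|\le4\gamma,\qquad|\psi-\tilde\psi|\le6\gamma h^2=\delta.$$

By causality, $\lambda_k$ depends on $v$ only through $v_0,\dots,v_{k-1}$. Set $v_k'=v_k+\lambda_ke_1$. Then

$$P[\Theta+\Theta_0,v']=P[\Theta,v]+ge_2+(s+\tilde\psi-\psi)e_1.\tag{12}$$

By Lemma 3, the ranges to the two paths differ by at most $\delta$.

This defines the noise. If the true parameters are $(\Theta+\Theta_0,v')$ with $\Theta\in A$, recover $v_k=v_k'-\lambda_ke_1$ recursively and report the range to $P[\Theta,v]$. The recursion is valid because $\sqrt2\,w+4\gamma\le2w$ for small $\kappa$. For all other parameters, report the true range. This noise is causal and bounded by $\delta$.

The two scenarios in (12) now give the same readings and the same estimate. Their final target positions differ by at least $wH^2/2$. In one of them, the error is therefore at least $wH^2/4$.

**Step 4 (hiding the slow part).** Given the parameters $\Theta$ and $\Theta+\Theta_0$ respectively, the sequence $v$ has densities

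$$f_0(v)=\prod_kf(v_k),\qquad f_1(v)=\prod_kf(v_k+\lambda_ke_1).$$

The derivative of $\sqrt f$ in any unit direction has $L^2$ norm $\pi/(2w)$. Hence

$$\int\sqrt{f(x)f(x+\lambda e_1)}\,dx=1-\tfrac12\big\|\sqrt f-\sqrt{f(\cdot+\lambda e_1)}\big\|_{L^2}^2\ge1-\frac{\pi^2\lambda^2}{8w^2}.$$

There are at most $1+H/h\le1+CH^2/\sqrt\delta$ factors. Integrating from the last variable to the first gives, for small $\kappa$,

$$\Big(\int\sqrt{f_0f_1}\Big)^2\ge\exp\Big(-C\big(H^4+H^6/\sqrt\delta\big)\Big)\ge e^{-C\kappa^2\Lambda_0}\ge\alpha^{1/8}.$$

By Step 3 and (2), the two conditional failure probabilities sum to at least $\alpha^{1/8}/2$. Integrating over $A$ gives a failure probability of at least $\alpha^{1/8}/(16\pi)$, which exceeds $\alpha$ for $\alpha\le10^{-2}$.

This holds for every value of the controller's draws. By Fubini's theorem, some fixed value of the target's parameters has failure probability greater than $\alpha$. ∎

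### E. Main Result

Suppose that $b(z^\star)>0$ and that, for every $i$,

$$u_{\min}+\nu<d_i\omega_0<u_{\max}-\nu,\qquad d_i\omega_0^2+W<\min\{a_{\max},\ |a_{\min}|,\ (d_i\omega_0-\nu)\omega_{\max}\}.\tag{13}$$

Let the team start in formation, with $z=z^\star$ and $\dot z=\dot z^\star$, around a target at rest. Define $E^\star$ as the infimum of the numbers $e$ for which some range-only controller keeps $\|z-z^\star\|\le e$ on $[0,T]$ with probability at least $1-\alpha$, against all targets and noises allowed by Assumption 1.

**Theorem 5 (Safety and Formation Keeping with One Range Sensor).** Let Assumption 1 hold.

(i) Let $\delta=0$. If a full-information controller guarantees $b\ge b_0$ from $\mathcal C$ on a finite or infinite horizon, then for each $\varepsilon>0$ a randomized range-only controller guarantees $b\ge b_0-\varepsilon$ there almost surely.

(ii) Statement (i) is false for deterministic controllers in the setting of Theorem 3(b). For the formation task above, their worst-case error is at least $c$ even when $\delta=0$.

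(iii) For the formation task, let $\delta,\alpha,T$ be as in (8), with $E\le c$ and $\tau\le\ell$. Then

$$c\,\delta^{1/6}\log^{1/3}\frac1\alpha\ \le\ E^\star\ \le\ C\,\delta^{1/6}\log^{1/3}\frac{T}{\alpha\delta}.$$

The controller attaining the upper bound also keeps $b>0$ on the same event. The two bounds agree up to a constant factor when $\alpha\le\delta/T$.

*Proof.* Item (i) follows from Theorem 1 because $b$ is 1-Lipschitz. The first claim of (ii) is Theorem 3(b).

A controller with formation error $e<b(z^\star)$ respects the standoff. It also provides the estimate $p_1(T)-z_1^\star(T)$ of $P(T)$, with error at most $e$. Theorems 3(a) and 4 therefore give the lower bounds in (ii) and (iii).

By (3) and (13), for small $\eta$ the full-information motion $q_i=P+z_i^\star$ has reserve $\eta$ against all of $\mathcal P(\nu+\eta,W+\eta)$. Its only play is $z^\star$, so Theorem 2(a) gives the upper bound. On the same event, $b(z)\ge b(z^\star)-CE>0$. Finally, $\alpha\le\delta/T$ implies $\Lambda\le2\log(1/\alpha)$. ∎

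## VI. Worked Example

We evaluate the hypotheses for the three-robot parameters of [1]. No simulation is involved. In SI units,

$$d=(0.65,0.85,1.10),\quad\omega_0=0.5,\quad r_{\min}=0.5,\quad r_{\max}=1.7,\quad d_{\rm safe}=0.25,$$

with $u_i\in[0.05,1.5]$, $|a_i|\le1$ and $|\omega_i|\le3$. The formation has clearance $0.15$.

Take $\nu=0.1$ and $W=0.5$. The orbital speeds $0.325$, $0.425$ and $0.55$ satisfy the first condition in (13). The second reads $0.6625<0.675$, $0.7125<0.975$ and $0.775<1$.

With exact ranges, one sensor therefore suffices to hold this formation to any tolerance for all time, almost surely. The target may accelerate about three times as hard as the innermost robot does on its nominal orbit. With noisy ranges, (8) prescribes chips of length $\delta^{5/12}$ and a smoothing window of length $\delta^{1/12}$, up to logarithms. For small $\delta$, halving the formation error requires a sensor roughly 64 times more accurate.

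## VII. Conclusion

Against a target with bounded speed, bounded acceleration and a positive reaction time, one exact range sensor recovers every full-information safety guarantee to any tolerance, provided that the robot randomizes. Deterministic controllers cannot do so in general, even though they measure the constrained distance exactly. With bounded noise and spare actuation, the optimal formation error follows a sixth-root law.

Two questions remain. The lower bound under noise concerns position relative to the target, so the sharp noise cost of the annulus constraint alone is not determined here. The analysis also assumes exact odometry and instantaneous relaying within the team, and it is open how far these can be relaxed.

## References

[1] S. Singh, A. Singh, A. Tiwari, L. Briñón-Arranz, and K. Fujisawa, "Safe circumnavigation on heterogeneous orbits: A range-only HOCBF-QP framework for nonholonomic multi-agent systems," arXiv:2611.09112, 2026.

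[2] A. Singh and A. Jain, "Range-only dynamic output feedback controller for safe and secure target circumnavigation," arXiv:2501.08058, 2025.

[3] I. Shames, S. Dasgupta, B. Fidan, and B. D. O. Anderson, "Circumnavigation using distance measurements under slow drift," *IEEE Trans. Autom. Control*, vol. 57, no. 4, 2012.

[4] A. S. Matveev, H. Teimoori, and A. V. Savkin, "Range-only measurements based target following for wheeled mobile robots," *Automatica*, vol. 47, no. 1, 2011.

[5] F. Dong et al., "Coordinate-free circumnavigation of a moving target via a PD-like controller," arXiv:2002.06507, 2020.

[6] T. L. Song, "Observability of target tracking with range-only measurements," *IEEE J. Ocean. Eng.*, vol. 24, no. 3, 1999.

[7] D. R. Agrawal and D. Panagou, "Safe and robust observer-controller synthesis using control barrier functions," arXiv:2211.14364, 2022.

[8] D. E. J. van Wijk, T. G. Molnar, S. Coogan, M. Majji, A. D. Ames, and J. W. Burdick, "Output feedback backup control barrier functions: Safety guarantees under input bounds and state estimation error," arXiv:2604.19893, 2026.

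[9] J. C. Spall, "Multivariate stochastic approximation using a simultaneous perturbation gradient approximation," *IEEE Trans. Autom. Control*, vol. 37, no. 3, 1992.

[10] O. Granichin, "Linear regression and filtering under nonstandard assumptions (arbitrary noise)," *IEEE Trans. Autom. Control*, vol. 49, no. 10, 2004.

[11] O. Granichin and N. Amelina, "Simultaneous perturbation stochastic approximation for tracking under unknown but bounded disturbances," *IEEE Trans. Autom. Control*, vol. 60, no. 6, 2015.

[12] B. Satchidanandan and P. R. Kumar, "Dynamic watermarking: Active defense of networked cyber-physical systems," *Proc. IEEE*, vol. 105, no. 2, 2017.

[13] N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems*. Springer, 1988.

[14] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[15] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, no. 301, 1963.
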